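# ADAPTIVE ESTIMATION OF A STRUCTURAL BREAK POINT UNDER UNKNOWN STATIONARY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the likelihood function of the break date in a linear regression can be recovered without a model for the errors. One randomized procedure is compared with an oracle who knows the coefficients and the law of the entire regressor and error process. For a single interior break of fixed size, the procedure reproduces the oracle's normalized likelihood asymptotically in total variation, provided that regressors and errors are jointly stationary and ergodic and the regressors are not collinear. No moments, densities, mixing rates, or exogeneity are required. This yields estimators with the oracle's asymptotic risk under every bounded loss, and confidence sets with exact asymptotic level. Under weak dependence and finite information conditions, the same holds uniformly over bounded shifts of larger order than $n^{-1/2}$. For shrinking shifts some extra condition is necessary: no estimator matches the oracle for all independent and identically distributed errors.

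## 1. INTRODUCTION

Inference about the date of a structural break has long been divided between two asymptotic frameworks; see Csörgő and Horváth (1997) for a review. When the shift is fixed, the limiting distribution of a date estimator involves the whole law of the data (Hinkley, 1970). When the shift shrinks, a Brownian limit involving only a few moments is obtained, and the usual confidence intervals rest on this approximation (Bai, 1995, 1997).

Fiteni (2002) develops both frameworks for robust M-estimators with dependent observations. Her discussion leaves two problems. First, precision depends on the score function, and she suggests that the best score might be estimated. Second, she regards the fixed-shift limit as unusable unless the data generating process is known. Both lead to the same question: how much is lost, in dating a break, by not knowing the law of a dependent error process?

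For a known law, the relevant object is the likelihood of the date, normalized to sum to one. It gives conditional confidence sets (Cobb, 1978) and efficient estimators (Ibragimov and Has'minskii, 1981); Shiohama, Taniguchi, and Puri (2003) treat regressions with parametric ARMA errors. For unknown laws, the closest result is that of Ritov (1990). He obtains an efficient estimator for independent observations and a change that shrinks along a regular parametric family.

Other work addresses validity or rates. Dümbgen (1991) and Antoch, Hušková, and Veraverbeke (1995) bootstrap given estimators under independence. Hore and Ramdas (2026a, 2026b) obtain finite sample confidence sets, and study optimal and learned scores, when each segment is exchangeable. Mukherjee, Banerjee, and Ritov (2022) compare robust losses under heavy tails. With dependent data, Ben Hariz, Wylie, and Zhang (2007) obtain optimal rates, Casini and Perron (2022) use a least squares quasi-posterior, and Ryabko and Ryabko (2010) estimate the break fraction consistently under ergodicity. We know of no earlier efficiency result when the form of the dependence is unspecified.

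In this paper we prove three results for a single interior break.

1. For a fixed shift, nothing is lost asymptotically. One procedure recovers the oracle likelihood for every stationary ergodic process of noncollinear regressors and errors.
2. Under weak dependence and finite information conditions, the same procedure does so uniformly over bounded shifts of larger order than $n^{-1/2}$. The efficiency bound for shrinking shifts is determined by the long-run variance of the score of the whole process. The gain over M-estimators based on single residuals can be arbitrarily large.
3. Along any shrinking sequence of shifts, no estimator matches the oracle for all independent and identically distributed (i.i.d.) errors.

Thus the fixed shift, usually considered the intractable case, is the one in which efficient inference needs no distributional restrictions.

The proof has two parts. We show that the oracle likelihood is close to a least squares likelihood for a nonlinear filter of neighboring residuals. We then learn the filter by planting artificial breaks at random dates. A random grid makes the surroundings of the true break exchangeable with those of the planted ones, so this step needs no mixing.

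Several ingredients are borrowed. Other dates serve as a reference distribution in Andrews (2003), and Li, Fearnhead, Fryzlewicz, and Wang (2024) train detectors on artificial changes. Universality over stationary sources is the theme of Weissman et al. (2005). Our comparison of candidates adapts the bounded likelihood contrast of Baraud and Birgé (2018). Rounding a preliminary estimator is Le Cam's device, and identity (2) below is the mass transport principle (Benjamini, Lyons, Peres, and Schramm, 1999).

Section 2 describes the model, the procedure, and the assumptions. Section 3 states the results, and Section 4 gives examples. Proofs are collected in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

We observe $W_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $t=1,\dots,n$, where

$$Y_t=X_t'\beta+X_t'\lambda\,1(t>k_0)+U_t. \tag{1}$$

The coefficient $\beta$, the shift $\lambda\ne0$, and the date $k_0$ are unknown. The date belongs to $\mathcal K_n=[\delta n,(1-\delta)n]\cap\mathbb Z$ for a known $\delta\in(0,1/2)$. Let $P$ be the law of $Z=\{(X_t,U_t)\}_{t\in\mathbb Z}$, which does not depend on $n$.

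We write $T$ for the time shift, $(Tz)_t=z_{t+1}$, and $[\cdot]$ for the floor function. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $\ell_1$ or total variation norm.

**A1.** $Z$ is strictly stationary and ergodic, and $\Pr(X_0'b\neq0)>0$ for every $b\ne0$.

Because $U_t$ is unrestricted, $\beta$ is a matter of normalization. Put

$$\rho(u)=(1+u^2)^{1/2},\qquad \tilde x=\frac{x}{1+|x|},\qquad \tilde u=\frac{u}{1+|x|},\qquad g(x,u)=\tilde x\rho'(\tilde u).$$

Under A1, $b\mapsto E[\rho(\tilde U_0-\tilde X_0'b)-\rho(\tilde U_0)]$ is finite, strictly convex, and coercive. We may therefore normalize $\beta$ by $Eg(Z_0)=0$. Our procedure is unchanged when $X_t'b$ is added to every $Y_t$, so we also set $\beta=0$.

The benchmark is an oracle who knows $P$, $\beta$, and $\lambda$ and observes (1) for all $t\in\mathbb Z$. Let $P_j$ be the law of this infinite sequence $W$ when the date is $j$, let $E_j$ be its expectation, and put $\nu=\sum_{j\in\mathbb Z}P_j$. The *oracle likelihood* is

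$$\pi(j)=\frac{dP_j}{d\nu}(W),\qquad j\in\mathbb Z .$$

Call $F(j)=F(j;w)$ *equivariant* if $F(j;w)=F(0;T^jw)$.

**PROPOSITION 1.** *Under A1, $\nu$ is $\sigma$-finite, and $\pi$ has an equivariant version that sums to one $\nu$-almost everywhere. For every nonnegative equivariant $F$,*

$$E_0\sum_jF(j)=\int F(0)\,d\nu,\qquad E_{k_0}F(k_0)=E_{k_0}\sum_j\pi(j)F(j). \tag{2}$$

A *filter* of span $d$ is a bounded Lipschitz function $\phi$ of $(x_s,u_s)_{|s|\le d}$ such that $\phi((x_s,u_s+x_s'b_s)_s)$ has uniformly bounded first and second derivatives in $(b_s)$. The vector function $g$ is a filter. So is each member of $\mathcal C_d$, the class of real, smooth, compactly supported functions of such a block.

Fix a *library* $\psi_1,\psi_2,\ldots$ in $\bigcup_d\mathcal C_d$, with $\psi_i$ of span at most $i$. We require it to be dense in each $\mathcal C_d$ for uniform convergence of functions and first derivatives.

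A *window* $w$ is a stretch of data divided into a left flank, a core, and a right flank. Let $b_L$ and $b_R$ minimize $\sum\rho((Y_t-X_t'b)/(1+|X_t|))$ over the respective flanks, and put $\Lambda(w)=b_R-b_L$. For a filter $\phi$, let

$$\hat\phi_t=\phi\big((X_s,Y_s-X_s'b_L)_{|s-t|\le d}\big).$$

Let $\hat m_0$ and $\hat m_1$ be its averages over blocks lying within the left and right flanks. For $j$ in the core, define

$$L_\phi(j|w)=(\hat m_1-\hat m_0)'\sum_{t\in\text{core},\,t>j}\Big(\hat\phi_t-\frac{\hat m_0+\hat m_1}2\Big),\qquad q_\phi(j|w)=\frac{\exp L_\phi(j|w)}{\sum_i\exp L_\phi(i|w)}. \tag{3}$$

This is the unit-variance Gaussian likelihood for a change in the mean of the filtered series. If the regressors in a flank do not span $\mathbb R^p$, set $\Lambda=0$ and $L_\phi=0$.

Both $\Lambda$ and $L_\phi$ are unchanged when $X_t'b$ is added to all responses in the window. We write $w[j,\xi]$ for the window obtained by *planting* a break, that is, by adding $X_t'\xi$ to the responses after position $j$.

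The estimator of $\pi$ is computed in four steps. All auxiliary draws are independent of each other and of the data.

*Step 1.* Treat the sample as one window with flanks of length $[\delta n/2]$. Let $\tilde k$ be the first maximizer of $L_g$, and let $\bar\lambda$ be the value of $\Lambda$. With $V$ uniform on $(0,1)$, set

$$a=\exp\big(V+[\log|\bar\lambda|-V]\big),\quad M=\lceil\sqrt n/a\rceil,\quad R=\lceil\sqrt{n/M}\rceil,\quad N=[\delta n/2].$$

*Step 2.* Cut time into blocks of length $M$, at a uniformly random offset. The main window $w_0$ has the block containing $\tilde k$ as its core and the two adjacent blocks as flanks.

Cut time likewise into blocks of length $N$, and let $\{t_0+1,\dots,t_0+N\}$ be the block containing $\tilde k$. For $i=1,\dots,R$, draw $K_i$ uniformly from $\{1,\dots,N\}$ and $J_i$ uniformly from $\{M+1,\dots,2M\}$. The training window $w_i$ consists of the $3M$ observations following time $t_0+K_i-J_i$, numbered $1,\dots,3M$ and divided into equal thirds.

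*Step 3.* Put

$$\kappa=R^{-1/2}+R^{-1}\sum_{i=1}^R\min\{1,|\Lambda(w_i)|/a\}.$$

Cut $\mathbb R^p$ into cubes of side $a\sqrt\kappa$, at a uniformly random offset. Let $\Xi$ be the cube containing $\Lambda(w_0)$.

*Step 4.* Let $\gamma(x,y)=(x-y)/(x+y)$, with $\gamma(0,0)=0$. For $\psi\in\{\psi_1,\dots,\psi_R\}$, put

$$c_i(\psi)=\inf_{\xi\in\Xi}q_\psi(J_i\,|\,w_i[J_i,\xi]).$$

Choose the probability vector $\mu$ on these filters that has least Euclidean norm subject to

$$\sum_\phi\mu(\phi)\sum_{i=1}^R\gamma\big(c_i(\psi),c_i(\phi)\big)\le0\qquad\text{for all }\psi\in\{\psi_1,\dots,\psi_R\}. \tag{4}$$

It exists because an antisymmetric matrix game has value zero. The output, read in calendar time, is

$$\hat\pi(j)=\sum_\phi\mu(\phi)\,q_\phi(j|w_0),$$

and is zero outside the core. If a step cannot be carried out, let $\hat\pi$ be uniform on $\mathcal K_n$.

**Remark 1.** Under A1 the shift is estimated at no known rate. A filter trained on the estimated shift could therefore rely on details that are absent at the true shift. Step 3 measures the estimation error from the data, and the infimum in Step 4 discounts filters that are sensitive to it.

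The remaining assumptions are used only when the shift varies with $n$. For a function $\phi$ of $Z$, write $S_m(\phi)=\sum_{t=1}^m\{\phi(T^tZ)-E\phi\}$.

**A2. Weak dependence.** For every bounded Lipschitz real function $\phi$ of span $d$:

- **A2.1.** $E\max_{j\le m}S_j(\phi)^2\le C_d\,m\,(\sup|\phi|+\operatorname{Lip}\phi)^2$.
- **A2.2.** $m^{-1}ES_m(\phi)^2\to\sigma^2(\phi)$. If $\sigma(\phi)>0$, then $m^{-1/2}S_{[m\cdot]}(\phi)/\sigma(\phi)$ converges weakly to standard Brownian motion.

**A3. Finite information.**

- **A3.1.** There is a square integrable $p$-vector $s=s(Z)$ such that $E[X_0\,\partial\phi/\partial u_0]=E[\phi s]$ for every smooth compactly supported function $\phi$ of a finite block containing time zero.
- **A3.2.** For every $\varepsilon>0$ there are $d$ and $\phi\in(\mathcal C_d)^p$ with $\limsup_m m^{-1}E|S_m(s-\phi)|^2\le\varepsilon$.

Write $s_t=s(T^tZ)$. This is the score for changing the coefficient at time $t$ alone, and it may depend on both past and future. For i.i.d. errors with density $f$, independent of the regressors, it is $-X_t(f'/f)(U_t)$.

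The following sufficient conditions use the same sizes that Fiteni (2002, A2.4) imposes on her estimating function.

**PROPOSITION 2.** *Let $Z$ be stationary and strongly mixing with $\alpha_m=O(m^{-q})$, where $q>r/(r-2)$ and $r>2$. Suppose A3.1 holds, $E|s|^r<\infty$, and the $L_2$ norm of $s-E(s|Z_{-m},\dots,Z_m)$ is $O(m^{-q'})$ for some $q'>1/2$. Then A2 and A3.2 hold.*

## 3. ASYMPTOTIC PROPERTIES

Probabilities and expectations below include the auxiliary draws.

**THEOREM 1.** *Under A1, for every fixed $\lambda\ne0$,*

$$\max_{k_0\in\mathcal K_n}E\|\hat\pi-\pi\|\to0 .$$

The errors may be discrete or singular, have long memory or no mean, and depend on the regressors. Stationary ergodic patches of outliers and leverage points are also covered. The procedure is the same in every case.

**THEOREM 2.** *Assume A1–A3.*

*(i) For every $c<\infty$ and $c_n\to\infty$,*

$$\sup_{c_nn^{-1/2}\le|\lambda|\le c}\ \max_{k_0\in\mathcal K_n}E\|\hat\pi-\pi\|\to0 .$$

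*(ii) The matrix $\mathcal I=\lim_m m^{-1}\operatorname{var}(\sum_{t=1}^ms_t)$ exists and is positive definite. Let $\lambda_n\to0$ with $n|\lambda_n|^2\to\infty$, and put $r_n^2=\lambda_n'\mathcal I\lambda_n$. Then the function $x\mapsto r_n^{-2}\hat\pi(k_0+[x/r_n^2])$ converges in distribution in $L_1(\mathbb R)$ to*

$$\zeta(x)=\frac{\exp\{B(x)-|x|/2\}}{\int\exp\{B(y)-|y|/2\}\,dy},$$

*where $B$ is a two-sided standard Brownian motion.*

In particular, if $\hat k$ is a median of $\hat\pi$, then $r_n^2(\hat k-k_0)$ converges in distribution to the median of $\zeta$ in the setting of (ii).

**Remark 2.** For an M-estimator with score function $h$, the scale factor in Fiteni (2002, Theorem 3(ii)) is $(\lambda'H\lambda)^2/\lambda'\Omega\lambda$. Here $H=E[h'(U_0)X_0X_0']$, and $\Omega$ is the long-run variance of $h(U_t)X_t$. Suppose $h$ and $h'$ are bounded and continuous and $E|X_0|^2<\infty$. Identity (A.14), extended by truncating $X_0$, and the Cauchy–Schwarz inequality show that this factor is at most $\lambda'\mathcal I\lambda$. Section 4 shows that optimizing $h$ need not close the gap.

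The next two corollaries hold under A1 for a fixed shift, and under A1–A3 along any sequence of shifts allowed in Theorem 2(i). Limits are uniform in $k_0\in\mathcal K_n$.

**COROLLARY 1.** *Let $\ell_n:\mathbb Z\to[0,1]$ be loss functions, and define the oracle risk*

$$\varrho_n=E_0\inf_k\sum_j\pi(j)\ell_n(k-j).$$

*Let $\hat k$ minimize $\sum_j\hat\pi(j)\ell_n(k-j)$ to within $1/n$, by a translation equivariant rule. Then*

$$E\ell_n(\hat k-k_0)=\varrho_n+o(1).$$

*Every estimator $\check k$, even one that uses $P$, $\beta$, and $\lambda$, satisfies*

$$\frac1{|\mathcal K_n|}\sum_{k\in\mathcal K_n}E_k\ell_n(\check k-k)\ge\varrho_n-o(1).$$

To form a confidence set $\hat C$, take dates in decreasing order of $\hat\pi$, breaking ties by time, until their mass reaches $1-\alpha$. Retain the last date with the probability that makes the expected mass exactly $1-\alpha$.

**COROLLARY 2.** *For $0<\alpha<1$, $\Pr(k_0\in\hat C)\to1-\alpha$. For each $\eta>0$, with probability tending to one, no set with fewer elements than $\hat C$ has $\pi$-mass above $1-\alpha+\eta$.*

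Independent errors satisfy A2. The last theorem therefore shows that A3 cannot simply be removed.

**THEOREM 3.** *Let $X_t\equiv1$, and let $\lambda_n\to0$ be any sequence of nonzero shifts. For every sequence of possibly randomized estimators $\hat k_n$, there exist an absolutely continuous law $F$ for i.i.d. errors, integers $m_n$, and estimators $\check k_n$ using $F$ such that, along a subsequence,*

$$\min_{k\in\mathcal K_n}P_k(|\check k_n-k|\le m_n)\to1,\qquad \frac1{|\mathcal K_n|}\sum_{k\in\mathcal K_n}P_k(|\hat k_n-k|\le m_n)\to0 .$$

**Remark 3.** Theorems 1 and 2 hold for each $P$. They give no rate and no uniformity over $P$, and we make no claim about small samples. A1 excludes trending regressors and lagged dependent variables whose law changes at the break.

## 4. EXAMPLES

*Serial correlation.* Let $X_t$ and $e_t$ be independent i.i.d. standard normal sequences, and let $U_t=\vartheta U_{t-1}+e_t$ with $|\vartheta|<1$. Proposition 2 applies with $s_t=X_t(e_t-\vartheta e_{t+1})$, so $\mathcal I=1+\vartheta^2$. The ratio $H^2/\Omega$ of Remark 2 is at most the Fisher information of the marginal error law, $1-\vartheta^2$. At $\vartheta=0.9$ the localization scales differ by a factor of about $9.5$. The procedure obtains this gain without being told that the errors are autoregressive.

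*Dependence without correlation.* Let $X_t\equiv1$, and let $\omega$ be a positive integer. Let $e_t$ be i.i.d. on $[0,1)$ with density $1+\frac12\cos(2\pi\omega x)$. Define a stationary chain by

$$V_t=V_{t-2}-V_{t-1}+e_t\pmod 1,$$

with $(V_0,V_1)$ uniform on the square, and put $U_t=\Phi^{-1}(V_t)$.

For $t\ge1$, the coefficient of $V_1$ in $V_t$ is a nonzero Fibonacci number up to sign. The errors are therefore pairwise independent standard normal variables. There is no autocorrelation to remove, and $H^2/\Omega\le1$ for every score function.

The transition density is smooth and at least $1/2$, so Proposition 2 applies. Consider the filter $\sin(2\pi\omega(V_t+V_{t-1}-V_{t-2}))$. Its values are i.i.d. with variance $1/2$, and its mean derivative under a common shift of the errors is $\omega\sqrt\pi/4$. By (A.8), $\mathcal I\ge\pi\omega^2/8$, which is unbounded in $\omega$.

*Exact dating.* Let $X_t\equiv1$ and $U_t=e_t-e_{t-1}$, with $e_t$ i.i.d. standard normal, and fix $\lambda$. Cumulate the residuals computed under date $j$. Their averages over the remote future and the remote past differ by $\lambda(j-k_0)$, so the $P_j$ are mutually singular. By Theorem 1, the mode of $\hat\pi$ equals $k_0$ with probability tending to one. Least squares errs with probability bounded away from zero, because $Y_{k_0}$ may fall nearer to the second fitted mean.

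## REFERENCES

Andrews, D.W.K. (2003) End-of-sample instability tests. *Econometrica* 71, 1661–1694.

Antoch, J., M. Hušková, & N. Veraverbeke (1995) Change-point problem and bootstrap. *Journal of Nonparametric Statistics* 5, 123–144.

Bai, J. (1995) Least absolute deviation estimation of a shift. *Econometric Theory* 11, 403–436.

Bai, J. (1997) Estimation of a change point in multiple regression models. *Review of Economics and Statistics* 79, 551–563.

Baraud, Y. & L. Birgé (2018) Rho-estimators revisited: General theory and applications. *Annals of Statistics* 46, 3767–3804.

Ben Hariz, S., J.J. Wylie, & Q. Zhang (2007) Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics* 35, 1802–1826.

Benjamini, I., R. Lyons, Y. Peres, & O. Schramm (1999) Group-invariant percolation on graphs. *Geometric and Functional Analysis* 9, 29–66.

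Casini, A. & P. Perron (2022) Generalized Laplace inference in multiple change-points models. *Econometric Theory* 38, 35–65.

Cobb, G.W. (1978) The problem of the Nile: Conditional solution to a changepoint problem. *Biometrika* 65, 243–251.

Csörgő, M. & L. Horváth (1997) *Limit Theorems in Change-Point Analysis*. Wiley.

Dümbgen, L. (1991) The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics* 19, 1471–1495.

Fiteni, I. (2002) Robust estimation of structural break points. *Econometric Theory* 18, 349–386.

Hinkley, D.V. (1970) Inference about the change-point in a sequence of random variables. *Biometrika* 57, 1–17.

Hore, R. & A. Ramdas (2026a) Conformal changepoint localization. arXiv:2602.06267.

Hore, R. & A. Ramdas (2026b) Changepoint localization via nested exchangeability tests: From point estimates to confidence intervals. arXiv:2611.07399.

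Ibragimov, I.A. & R.Z. Has'minskii (1981) *Statistical Estimation: Asymptotic Theory*. Springer.

Li, J., P. Fearnhead, P. Fryzlewicz, & T. Wang (2024) Automatic change-point detection in time series via deep learning. *Journal of the Royal Statistical Society, Series B* 86, 273–285.

McLeish, D.L. (1975) A maximal inequality and dependent strong laws. *Annals of Probability* 3, 829–839.

Mukherjee, D., M. Banerjee, & Y. Ritov (2022) On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. *Electronic Journal of Statistics* 16; arXiv:2105.11591.

Oodaira, H. & K. Yoshihara (1972) Functional central limit theorems for strictly stationary processes satisfying the strong mixing condition. *Kodai Mathematical Seminar Reports* 24, 259–269.

Ritov, Y. (1990) Asymptotic efficient estimation of the change point with unknown distributions. *Annals of Statistics* 18, 1829–1839.

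Ryabko, D. & B. Ryabko (2010) Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory* 56, 1430–1435.

Shiohama, T., M. Taniguchi, & M.L. Puri (2003) Asymptotic estimation theory of change-point problems for time series regression models and its applications. *IMS Lecture Notes–Monograph Series* 41.

Weissman, T., E. Ordentlich, G. Seroussi, S. Verdú, & M.J. Weinberger (2005) Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory* 51, 5–28.

## APPENDIX

Lemmas 1–3 are stated and proved at the end. The subscript $n$ is usually omitted.

Let $\phi$ be a bounded measurable function of a finite block. Put $m_0=E\phi(Z)$, let $m_1$ be the same mean after $X_t'\lambda$ is added to every $U_t$, and let $\Delta=\Delta_\phi=m_1-m_0$. Define $G_\phi$, up to an additive constant, by

$$G_\phi(j-1)-G_\phi(j)=\Delta'\{\phi(T^jW)-(m_0+m_1)/2\}.$$

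We normalize $G_\phi$ to vanish at the true date. By the ergodic theorem, $G_\phi(j)/|j|\to-|\Delta|^2/2$ almost surely as $|j|\to\infty$. When $\Delta\ne0$, we can thus define the equivariant probability vector

$$\pi_\phi(j)=\frac{\exp G_\phi(j)}{\sum_i\exp G_\phi(i)}.$$

**Proof of Proposition 1.** By Lemma 1, $\Delta_g\neq0$. The first maximizer $k^\sharp$ of $G_g$ therefore exists $\nu$-almost everywhere, and $k^\sharp(Tw)=k^\sharp(w)-1$. Hence

$$\nu(k^\sharp=i)=\sum_jP_0(k^\sharp=i-j)=1$$

for every $i$, and $\nu$ is $\sigma$-finite. Since $\nu$ is $T$-invariant, $\pi(0;T^jw)$ is a version of $dP_j/d\nu$, and these versions sum to one. Moreover,

$$\sum_j\int\pi(0)F(j)\,d\nu=\sum_j\int\pi(-j)F(0)\,d\nu=\int F(0)\,d\nu .$$

This is the first identity. Applying it to $\pi F$ and shifting time gives the second. ∎

**Proof of Proposition 2.** A centered bounded block function is an $L_2$ mixingale of size $-1/2$, so the maximal inequality of McLeish (1975, Theorem 1.6) gives A2.1. Condition A2.2 is the invariance principle for bounded stationary sequences with summable strong mixing coefficients (Oodaira and Yoshihara, 1972).

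For a function $f$ of span $d\ge1$, bound the covariances by Cauchy–Schwarz up to lag $3d$ and by Davydov's inequality beyond it. This gives

$$\sup_m m^{-1}E|S_m(f)|^2\le C\Big\{d\,E|f|^2+(E|f|^r)^{2/r}\sum_{k>d}\alpha_k^{1-2/r}\Big\}.$$

Let $s^{(d)}=E(s|Z_{-d},\dots,Z_d)$. For $f=s^{(2d)}-s^{(d)}$, the bound decreases as a power of $d$. Summing its square roots over dyadic $d$ shows that $\sup_mm^{-1}E|S_m(s-s^{(d)})|^2\to0$. Finally, approximate $s^{(d)}$ in $L_r$ by elements of $(\mathcal C_d)^p$ and use the same bound. ∎

**Proof of Theorems 1 and 2.** Consider any sequence of admissible dates and shifts. Passing to a subsequence, we may assume one of two cases.

- **(F)** $\lambda\to\lambda_*\ne0$, and either $\lambda\equiv\lambda_*$ or A3.1 holds.
- **(S)** $\lambda\to0$, $\lambda/|\lambda|\to v$, $n|\lambda|^2\to\infty$, and A2–A3 hold.

Call a filter *informative* if $\liminf|\Delta|/|\lambda|>0$. Proposition 3 compares $\hat\pi$ with each informative library filter. Propositions 4 and 5 show that such filters approximate the oracle, and Proposition 5 also identifies the limit. Together they prove both theorems.

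**PROPOSITION 3.** *In cases (F) and (S):*

*(i) If the functions $\Psi_n(q,j,w)$ are uniformly bounded and invariant under a simultaneous time shift of their arguments, then*

$$E\Psi_n(\hat\pi,k_0,W)=E\sum_j\pi(j)\Psi_n(\hat\pi,j,W)+o(1). \tag{A.1}$$

*(ii) For every informative library filter $\psi$,*

$$E\|\hat\pi-\pi\|^2\le8E\|\pi_\psi-\pi\|+o(1).$$

**Proof of (i).** Lemma 2 gives $\bar\lambda=\lambda+o_P(|\lambda|)$. Replacing $\bar\lambda$ by $\lambda$ changes $a$ with probability at most $E\min\{1,|\log(|\bar\lambda|/|\lambda|)|\}\to0$. We make this replacement and condition on $V$, which can be integrated out at the end by bounded convergence. Then $a$ is nonrandom, $e^{-1}|\lambda|<a\le|\lambda|$, and

$$M|\lambda|^2\to\infty,\qquad R\to\infty,\qquad R/M\to0,\qquad RM/N\to0. \tag{A.2}$$

By Lemmas 1 and 2, both $\tilde k$ and $k^\sharp$ equal $k_0+O_P(|\lambda|^{-2})$. A random grid of mesh $M$ separates two dates with probability at most their distance divided by $M$. With probability tending to one, $\tilde k$, $k^\sharp$, and $k_0$ therefore share a block in both grids. For large $n$, all windows then lie within the sample.

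Run Steps 2–4 on the infinite sequence with $k^\sharp$ in place of $\tilde k$. The output $\pi^\sharp$ equals $\hat\pi$ with probability tending to one. The laws of the grids are translation invariant, so $E[\Psi_n(\pi^\sharp,j,W)|W]$ is equivariant. Identity (2), which extends to bounded $F$ by adding a constant, gives (A.1).

**Proof of (ii).** We first replace the procedure by an ideal version that agrees with it with probability tending to one.

Use $k_0$ in place of $\tilde k$. Let $K_0=k_0-t_0$, and let $J_0$ be the position of $k_0$ in $w_0$. The random offsets make $(K_i,J_i)$, $0\le i\le R$, i.i.d. and independent of $Z$. By stationarity, $Z^*=T^{t_0}Z$ has law $P$ and is independent of these pairs. Put

$$z_i=(Z^*_{K_i-J_i+t})_{t=1}^{3M}.$$

It follows that

$$(z_i,J_i),\quad 0\le i\le R,\quad\text{are i.i.d. given }Z^*,\qquad w_0=z_0[J_0,\lambda]. \tag{A.3}$$

Some training window straddles $k_0$ with probability at most $R(4M+1)/N\to0$. Otherwise each $w_i$, $i\ge1$, is either $z_i$ or $z_i$ with $X_t'\lambda$ added throughout. By invariance, we may replace $w_i$ by $z_i$ for $i\ge1$.

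Next we replace $\Xi$ by the cube containing $\lambda$. Write $y_i=\min\{1,|\Lambda(z_i)|/a\}$, $\bar y=R^{-1}\sum_{i\ge1}y_i$, and $y^*=E(y_0|Z^*)$. Lemma 1 and (A.2) give $Ey_0\to0$, so $E\kappa\to0$.

Except when a flank is singular, which has vanishing probability, $\Lambda(w_0)=\lambda+\Lambda(z_0)$. Since $\kappa\le2$, the random cubes separate this point from $\lambda$ with probability at most $\sqrt{2p}\,E(y_0/\sqrt\kappa)$. By (A.3), $\bar y\le\kappa$, and $\kappa\ge R^{-1/2}$,

$$E\frac{y_0}{\sqrt\kappa}=E\frac{y^*}{\sqrt\kappa}\le E\sqrt\kappa+R^{1/4}E|y^*-\bar y|\le(E\kappa)^{1/2}+R^{-1/4}\to0 .$$

After these replacements, $\mu$ is independent of $(z_0,J_0)$ given $Z^*$.

Put $Q_i(\phi)=q_\phi(J_i|z_i[J_i,\lambda])$, so that $0<c_i(\phi)\le Q_i(\phi)$. There is a deterministic $\eta_n\to0$ such that $\Xi$ has diameter at most $\eta_n|\lambda|$ with probability tending to one. Lemma 2(ii) and (A.3) then give

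$$c_1(\psi)/Q_1(\psi)\to_p1,\qquad Q_0(\psi)/\pi_\psi(k_0)\to_p1. \tag{A.4}$$

This stability is needed only for the fixed filter $\psi$.

The function $\gamma(x,y)$ is decreasing and convex in $y$. For $x,x'>0$ and $y\geq0$,

$$|\gamma(x,y)-\gamma(x',y)|=\frac{2y|x-x'|}{(x+y)(x'+y)}\le\frac{2|x-x'|}{x+x'}. \tag{A.5}$$

Consequently,

$$\gamma(Q_i(\psi),Q_i(\phi))\le\gamma(c_i(\psi),c_i(\phi))+2\{1-c_i(\psi)/Q_i(\psi)\}.$$

Average over $i\ge1$ and over $\phi$ with weights $\mu$. For large $n$, $\psi$ is among the first $R$ filters, and (4) makes the first term on the right nonpositive.

Given $Z^*$, each of the $R$ averages on the left is an average of i.i.d. variables in $[-1,1]$. By Hoeffding's inequality, the expected largest shortfall from their conditional means is at most $(2\log R/R)^{1/2}$. Conditional independence of $\mu$ and $(z_0,J_0)$, together with (A.4), yields

$$E\sum_\phi\mu(\phi)\gamma(Q_0(\psi),Q_0(\phi))\le o(1).$$

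Convexity, (A.4), and (A.5) now give $E\gamma(\pi_\psi(k_0),\hat\pi(k_0))\le o(1)$. By (A.5) and (2),

$$E\gamma(\pi(k_0),\hat\pi(k_0))\le2E\sum_j\pi(j)\frac{|\pi(j)-\pi_\psi(j)|}{\pi(j)+\pi_\psi(j)}+o(1)\le2E\|\pi_\psi-\pi\|+o(1).$$

By (A.1), the left side differs by $o(1)$ from

$$E\sum_j\pi(j)\frac{\pi(j)-\hat\pi(j)}{\pi(j)+\hat\pi(j)}=\frac12E\sum_j\frac{(\pi(j)-\hat\pi(j))^2}{\pi(j)+\hat\pi(j)}\ge\frac14E\|\hat\pi-\pi\|^2 .$$

The equality uses that both vectors sum to one, and the inequality is Cauchy–Schwarz. ∎

For the next two propositions, define

$$D_j=\int|\pi_\psi(0)\pi(j)-\pi_\psi(j)\pi(0)|\,d\nu .$$

Invariance of $\nu$ gives $D_j=D_{-j}$. By (2), $E_0\|\pi_\psi-\pi\|=\int|\pi_\psi(0)-\pi(0)|\,d\nu$. The triangle inequality then gives

$$E_0\|\pi_\psi-\pi\|\le\sum_jD_j\le2E_0\|\pi_\psi-\pi\|. \tag{A.6}$$

By equivariance, we may take the true date to be zero.

**PROPOSITION 4.** *In case (F), the infimum of $\limsup E\|\pi_\psi-\pi\|$ over informative library filters is zero.*

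**Proof.** First let $\lambda$ be fixed. Take a scalar multiple $\chi$ of $\lambda'g$ with $\Delta_\chi=1$. Since $G_\chi$ is almost surely bounded above,

$$\sum_j\pi(j)\,|e^{\varepsilon G_\chi(j)}-1|\to0\quad\text{almost surely as }\varepsilon\downarrow0 .$$

Choose measurable finite-block functions $f_i$, with values in $[1/i,1]$, that converge to $\pi(0;\cdot)$ in $L_1(\sum_j2^{-|j|}P_j)$. Then $f_i(T^jW)\to_p\pi(j)$ for every $j$. For fixed $\varepsilon$, the sequence $e^{\varepsilon G_\chi(j)}$ is summable, so

$$\sum_j|f_i(T^jW)-\pi(j)|\,e^{\varepsilon G_\chi(j)}\to_p0 .$$

Taking $\varepsilon$ small and then $i$ large makes $f_i(T^jW)e^{\varepsilon G_\chi(j)}$ arbitrarily close to $\pi$ in $\ell_1$, in probability. Normalizing this sequence at most doubles its distance from $\pi$.

The normalized sequence is exactly $\pi_\phi$ for

$$\phi=\sqrt\varepsilon\,\chi+\varepsilon^{-1/2}(\log f_i\circ T^{-1}-\log f_i). \tag{A.7}$$

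Indeed, the second term has mean zero in both regimes, so $\Delta_\phi=\sqrt\varepsilon$, and its partial sums telescope.

It remains to replace the bounded block function $\phi$ by a library member. Under $P_0$, blocks of a given span have only finitely many different laws. Choose library filters $\psi^{(l)}$ converging to $\phi$ in $L_1$ under each of them. Their regime means converge. The maximal ergodic inequality, applied on each side of zero, gives

$$\sup_{j\ge1}j^{-1}\sum_{|t|\le j}|\psi^{(l)}-\phi|(T^tW)\to_p0 .$$

Hence $\sup_{j\ne0}|G_{\psi^{(l)}}(j)-G_\phi(j)|/|j|\to_p0$. Since $G_\phi$ decreases linearly, $E\|\pi_{\psi^{(l)}}-\pi_\phi\|\to0$. This proves the result for a fixed shift.

Now let $\lambda\to\lambda_*$ under A3.1, and fix $\psi$ with $\Delta\ne0$ at $\lambda_*$. By (A.6), it suffices to show that $\sum_jD_j$ converges to its value at $\lambda_*$. The tail satisfies

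$$\sum_{|j|>m}D_j\le2E_0\sum_{|j|>m}\pi_\psi(j),$$

and its upper limit tends to zero as $m\to\infty$ by Lemma 2(i).

Fix $j>0$. Let $\tau_\lambda$ add $x_t'\lambda$ to $u_t$ for $t>j$, and let $P^\lambda$ be the law of $Z$ after the same addition at times $1,\dots,j$. Then

$$D_j=\big\|(\pi_\psi(0)\circ\tau_\lambda)P-(\pi_\psi(j)\circ\tau_\lambda)P^\lambda\big\|.$$

Lemma 3 gives $\|P^\lambda-P^{\lambda_*}\|\to0$. Each increment of $G_\psi\circ\tau_\lambda$ differs from its value at $\lambda_*$ by at most $C|\lambda-\lambda_*|$. The two bounded multipliers therefore converge almost everywhere under $P$ and $P^{\lambda_*}$. Thus $D_j$ converges. ∎

**PROPOSITION 5.** *In case (S), the infimum in Proposition 4 is again zero. Moreover, $\mathcal I$ exists and is positive definite, and the limit in Theorem 2(ii) holds for $\pi$.*

**Proof.** By A2.2 and A3.2, $m^{-1}ES_m(b's)^2$ converges for every $b$, so $\mathcal I$ exists. For a real filter $\phi$, write $\dot\phi=\sum_tx_t\,\partial\phi/\partial u_t$. By (A.14) and Cauchy–Schwarz,

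$$m^{-1}E[S_m(\phi)S_m(s)]\to E\dot\phi,\qquad (b'E\dot\phi)^2\le\sigma^2(\phi)\,b'\mathcal Ib. \tag{A.8}$$

For $\phi=b'g$ and $b\neq0$, we have $b'E\dot\phi=E[(\tilde X_0'b)^2\rho''(\tilde U_0)]>0$. Thus $\mathcal I$ is positive definite.

Put $r^2=\lambda'\mathcal I\lambda$ and $s^\circ=v's/(v'\mathcal Iv)^{1/2}$. Given $0<\varepsilon\le1/2$, A3.2 and A2.1 provide a library filter $\psi$ with

$$\limsup_m m^{-1}ES_m(s^\circ-\psi)^2\le\varepsilon^2 .$$

Then $\sigma=\sigma(\psi)$ satisfies $|\sigma-1|\le\varepsilon$. Also $\Delta=\lambda'E\dot\psi+O(|\lambda|^2)$, so (A.8) gives $\Delta/r\to c$ with $|c-1|\le\varepsilon$. In particular, $\psi$ is informative. For each $x_0<\infty$, the triangle inequality in $L_2$ gives

$$\max_{1\le j\le x_0/r^2}E|\lambda'S_j(s)-\Delta S_j(\psi)|\le3\varepsilon\sqrt{x_0}+o(1). \tag{A.9}$$

We next compare two dates. Fix $1\le j\le x_0/r^2$. Let $W^\theta$ have shift $\theta\lambda$ at times $1,\dots,j$ and shift $\lambda$ afterward, so that $W^0\sim P_j$ and $W^1\sim P_0$. Put $H_j=G_\psi(0)-G_\psi(j)$, regarded as a function of the data.

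Apart from at most $2d$ boundary terms, where the error is $O(|\lambda|)$, for $1\le t\le j$ we have

$$\psi(T^tW^\theta)=\psi(T^tZ)+\theta\lambda'\dot\psi(T^tZ)+O(|\lambda|^2).$$

The $L_1$ ergodic theorem for $\dot\psi$ therefore gives

$$H_j(W^\theta)=\Delta S_j(\psi)+(\theta-\tfrac12)j\Delta^2+o(1)\quad\text{in }L_1,$$

uniformly in $j$ and $\theta\in[0,1]$.

Let $A>1$, and let $F$ be measurable, bounded by one, and zero where $e^{|H_j|}>A^2$. Apply Lemma 3 to

$$F_\theta=F\exp\{-\theta H_j+\theta(\theta-1)j\Delta^2/2\},$$

evaluated at $W^\theta$. We have $|F_\theta|\le A^2$, and the integrand in that lemma is

$$E\big[F_\theta(W^\theta)\{\lambda'S_j(s)-H_j(W^\theta)+(\theta-\tfrac12)j\Delta^2\}\big].$$

By (A.9), uniformly in $F$ and $j$,

$$|E_0[Fe^{-H_j}]-E_jF|\le A^2\{3\varepsilon\sqrt{x_0}+o(1)\}. \tag{A.10}$$

The same Taylor expansion, the pointwise ergodic theorem, and A2.2 show that $G_\psi([x/r^2])$ converges weakly to $c\sigma B(x)-c^2|x|/2$, uniformly on compact sets. Lemma 2(i) controls the tails. Hence $r^{-2}\pi_\psi([x/r^2])$ converges weakly, locally uniformly and in $L_1$, to the density

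$$\zeta_{c,\sigma}(x)\propto\exp\{c\sigma B(x)-c^2|x|/2\}.$$

Fix $\eta>0$. Since $B(x)=o(|x|)$ almost surely, we can choose $x_0$ and $A$ such that, for all $c,\sigma\in[1/2,3/2]$,

$$E\int_{|x|\le x_0}\zeta_{c,\sigma}(x)\,1\{\zeta_{c,\sigma}(0),\zeta_{c,\sigma}(x)\in(1/A,A)\}\,dx\ge1-\eta. \tag{A.11}$$

These two constants do not depend on $\varepsilon$ or $\psi$.

For $|j|\le x_0/r^2$, let $\mathcal E_j$ be the event that $\pi_\psi(0)$ and $\pi_\psi(j)$ both lie in $(r^2/A,Ar^2)$. For other $j$, let $\mathcal E_j$ be empty. By invariance of $\nu$, the complements of these events contribute at most

$$2E_0\sum_j\pi_\psi(j)1(\mathcal E_j^c)$$

to $\sum_jD_j$. By (A.11) and the portmanteau theorem, this has upper limit at most $2\eta$.

For $j>0$, apply (A.10) with

$$F=\frac{\pi_\psi(0)}{Ar^2}\,1(\mathcal E_j)\operatorname{sign}\{\pi_\psi(0)\pi(j)-\pi_\psi(j)\pi(0)\}.$$

Since $\pi_\psi(0)e^{-H_j}=\pi_\psi(j)$, the contribution of $\mathcal E_j$ to $D_j$ is at most $A^3r^2\{3\varepsilon\sqrt{x_0}+o(1)\}$. Negative $j$ follow by shifting time. Now (A.6) yields

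$$\limsup E\|\pi_\psi-\pi\|\le2\eta+6A^3x_0^{3/2}\varepsilon .$$

Let $\varepsilon\to0$ and then $\eta\to0$. This proves the first assertion. Since $\zeta_{c,\sigma}\to\zeta$ in $L_1$ almost surely as $(c,\sigma)\to(1,1)$, it also gives the limit law of $\pi$. ∎

**Proof of Corollary 1.** By (A.1),

$$E\ell_n(\hat k-k_0)=E\sum_j\pi(j)\ell_n(\hat k-j)+o(1).$$

The expectation on the right lies between $\varrho_n$ and $\varrho_n+E\|\hat\pi-\pi\|+1/n$.

For the lower bound, let $\varrho(w)=\inf_k\sum_j\pi(j)\ell_n(k-j)$. For any value of $\check k$,

$$\sum_{j\in\mathcal K_n}\pi(j)\ell_n(\check k-j)\ge\{\varrho(w)-\pi(\mathcal K_n^c)\}_+\ge\pi(\mathcal K_n)\{\varrho(w)-\pi(\mathcal K_n^c)\}.$$

Integrate with respect to $\nu$ and divide by $|\mathcal K_n|$. The average risk is at least

$$\varrho_n-\frac1{|\mathcal K_n|}\sum_{k\in\mathcal K_n}E_k\pi(\mathcal K_n^c)=\varrho_n-E_0\sum_j\pi(j)\min\{1,|j|/|\mathcal K_n|\}.$$

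The last term vanishes, because $E\|\hat\pi-\pi\|\to0$ and $\hat\pi$ is supported within $o_P(n)$ of the true date. ∎

**Proof of Corollary 2.** Let $\Psi(\hat\pi,j)$ be the conditional probability that $j\in\hat C$. By construction, $\sum_j\hat\pi(j)\Psi(\hat\pi,j)=1-\alpha$. Coverage follows from (A.1) and $E\|\hat\pi-\pi\|\to0$. Any set with fewer elements than $\hat C$ has $\hat\pi$-mass at most $1-\alpha$, which gives the second assertion. ∎

**Proof of Theorem 3.** We construct a random law $F$ with density $\sum_{i\ge0}2^{-i-1}f_i$. Let $f_0$ be the standard normal density and put $\sigma_0=1$. At stage $i\ge1$, choose $n_i>n_{i-1}$ so large that

$$|\lambda_{n_i}|(i4^i)^{1/2}/\sigma_{i-1}+i4^i/n_i\le1/i. \tag{A.12}$$

Put $N_i=2^in_i^2$. Let $f_i$ be an equally weighted mixture of $N_i$ normal densities with variance $\sigma_i^2<\sigma_{i-1}^2$. Their centers are independent $N(0,1-\sigma_i^2)$ variables, also independent across stages. Each component, averaged over its center, is standard normal.

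Let $A_i$ be the set of points within $\sqrt{\sigma_i}$ of a center of stage $i$. Then $F(A_i)\ge2^{-i-2}$, while, with $\mathcal N$ standard normal,

$$EF(A_i-\lambda_{n_i})\le2N_i\sqrt{\sigma_i}+\Pr(|\sigma_i\mathcal N+\lambda_{n_i}|\le\sqrt{\sigma_i}).$$

Choose $\sigma_i$ so that this bound is at most $8^{-i}$. Almost surely, $2^iF(A_i-\lambda_{n_i})\to0$.

At sample size $n_i$, the event $Y_t\in A_i$ thus has probability $p_0\ge2^{-i-2}$ before the break and $p_1=o(p_0)$ after it. Let $\check k$ maximize

$$\sum_{t\le j}\{1(Y_t\in A_i)-(p_0+p_1)/2\}.$$

The Hájek–Rényi inequality gives $P_k(|\check k-k|>4^i)=O(2^{-i})$, uniformly in $k$. We take $m_{n_i}=4^i$.

Now condition on the stages before $i$ and average over the others. Two of the $n_i$ errors use the same component from these later stages with probability at most $n_i^2/N_i=2^{-i}$. Outside this event, the errors can be coupled to i.i.d. draws from a mixture of normal densities with variances at least $\sigma_{i-1}^2$. By convexity, that mixture has Fisher information at most $\sigma_{i-1}^{-2}$. Under it, Lemma 3 gives

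$$\|P_k-P_{k'}\|\le|\lambda_{n_i}|\,|k-k'|^{1/2}/\sigma_{i-1}.$$

Apart from $O(i4^i)$ dates, partition $\mathcal K_{n_i}$ into arithmetic progressions with $i$ terms and difference $2\cdot4^i+1$. Within each progression, the events $\{|\hat k-k|\le4^i\}$ are disjoint, and by (A.12) the laws differ by $O(1/i)$. The success probability of $\hat k$, averaged over $k$ and $F$, is therefore $O(1/i)$.

By Fatou's lemma, its average over $k$ has lower limit zero for almost every $F$. Choose a realization for which both almost sure statements hold. ∎

### Lemmas

**LEMMA 1.** *Under A1, $|\Delta_g|/|\lambda|$ is bounded away from zero on bounded sets of nonzero shifts. The flank estimator computed from $Z_1,\dots,Z_m$ is unique with probability tending to one and is $o_P(1)$. Under A2 it is $O_P(m^{-1/2})$.*

**Proof.** The matrix $E[\tilde X_0\tilde X_0'\rho''(|\tilde U_0|+c)]$ is positive definite for every $c>0$. For $|\lambda|\le c$, its quadratic form at $\lambda$ is a lower bound for $\lambda'\Delta_g$. This proves the first claim.

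Its sample analogue with $c=1$ bounds from below the Hessian of the averaged criterion on the unit ball, and converges by ergodicity. The gradient at zero is $-m^{-1}\sum_tg(Z_t)$. This is $o_P(1)$, and $O_P(m^{-1/2})$ under A2. Convexity completes the proof. ∎

**LEMMA 2.** *In case (F) or (S), let $\phi$ be an informative filter, possibly vector valued. Put $x_j=|\lambda|^2|j-k_0|$.*

*(i) There are constants $0<c_1<c_2$ and variables $\Gamma=O_P(1)$ such that*

$$-\Gamma-c_2x_j\le G_\phi(j)\le\Gamma-c_1x_j\qquad\text{for all }j.$$

*(ii) Consider a window positioned independently of $Z$, with $k_0$ in its core and flanks of nonrandom length $m$, where $m|\lambda|^2\to\infty$. Suppose $x_j\to_p\infty$ at both ends of the core. Let $w(\xi)$ be its data when the shift is $\xi$, and let $\eta_n\to0$. Then $\Lambda(w(\lambda))=\lambda+o_P(|\lambda|)$. Uniformly over $|\xi-\lambda|\le\eta_n|\lambda|$, the maximizers of $L_\phi(\cdot|w(\xi))$ equal $k_0+O_P(|\lambda|^{-2})$, and*

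$$q_\phi(k_0|w(\xi))/\pi_\phi(k_0)\to_p1.$$

**Proof of (i).** For $j>k_0$, let $\Sigma_j$ be the sum of $\phi(T^tW)-m_1$ over $(k_0,j]$. For $j\le k_0$, let it be the sum of $\phi(T^tW)-m_0$ over $(j,k_0]$. Then

$$G_\phi(j)=\mp\Delta'\Sigma_j-|\Delta|^2|j-k_0|/2 .$$

Since $|\Delta|\asymp|\lambda|$, it suffices to prove that, for every $\eta>0$,

$$\sup_j\{|\lambda||\Sigma_j|-\eta x_j\}=O_P(1). \tag{A.13}$$

The boundedly many blocks that straddle the break can be ignored. In case (F), replacing $\lambda$ by $\lambda_*$ changes each summand by $o(1)$, and the ergodic theorem gives (A.13).

In case (S), each post-break summand equals, coordinatewise,

$$\phi(T^tZ)-m_0+\lambda'\{\dot\phi(T^tZ)-E\dot\phi\}+O(|\lambda|^2).$$

The ergodic theorem handles the term in $\dot\phi$, and the remainder contributes $o(1)x_j$. For the first term, apply A2.1 on dyadic ranges of $|\lambda|^2j$ to obtain

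$$\Pr\Big(\sup_{j\ge1}\{|\lambda||S_j(\phi)|-\eta|\lambda|^2j\}>y\Big)\le\frac C{y^2}+C\sum_{i\ge0}\frac{2^i}{(y+\eta2^i)^2}.$$

This tends to zero as $y\to\infty$. Pre-break sums are treated in the same way, because backward partial sums on an interval are bounded by twice the largest forward partial sum.

**Proof of (ii).** Lemma 1 gives $b_L=o_P(|\lambda|)$ and the assertion about $\Lambda$. Hence $\hat\phi_t=\phi(T^tW)+o_P(|\lambda|)$, uniformly in $t$ and $\xi$. Also $\hat m_i=m_i+o_P(|\lambda|)$ for $i=0,1$. This follows from ergodicity in case (F), and from A2.1 and the preceding expansion in case (S).

By (A.13), uniformly over the core and over $\xi$,

$$|L_\phi(j|w(\xi))-L_\phi(k_0|w(\xi))-G_\phi(j)|\le\epsilon_n(1+x_j),\qquad \epsilon_n=o_P(1).$$

Together with (i), this locates the maximizers. It also bounds $|1/q_\phi(k_0|w(\xi))-1/\pi_\phi(k_0)|$ by

$$e^\Gamma\sum_je^{-c_1x_j}\{e^{\epsilon_n(1+x_j)}-1\}+e^\Gamma\sum_{j\notin\text{core}}e^{-c_1x_j}=o_P(|\lambda|^{-2}).$$

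Finally, (i) gives $1/\pi_\phi(k_0)\ge e^{-\Gamma}/(c_2|\lambda|^2)$, so the ratio tends to one. ∎

**LEMMA 3.** *Assume stationarity and A3.1. Let $J$ be a finite set of times and $\xi\in\mathbb R^p$. Let $Z^\theta$ be obtained by adding $\theta X_t'\xi$ to $U_t$ for $t\in J$, and put $S=\xi'\sum_{t\in J}s_t$. If $F_\theta(z)$ is bounded, measurable, and continuously differentiable in $\theta$ with bounded derivative, then*

$$EF_1(Z^1)-EF_0(Z^0)=\int_0^1E\big[F_\theta(Z^\theta)S+(\partial_\theta F_\theta)(Z^\theta)\big]\,d\theta .$$

*In particular, the laws of $Z^1$ and $Z$ differ by at most $E|S|$ in total variation norm. Also $Es=0$, and for every real filter $\phi$ and every $t$,*

$$E[\phi s_t]=E[X_t\,\partial\phi/\partial u_t]. \tag{A.14}$$

**Proof.** Let $F$ be smooth and compactly supported on a block containing $J$. The function $z\mapsto F(z^\theta)$ has the same properties. Thus A3.1 and stationarity give

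$$EF(Z^\theta)-EF(Z)=\int_0^\theta E[F(Z^y)S]\,dy .$$

Both sides are integrals of $F$ against finite signed measures, and these test functions determine such measures. The identity therefore holds for every bounded measurable $F$. Writing $F_\theta=F_0+\int_0^\theta\partial_yF_y\,dy$ and applying Fubini's theorem gives the stated formula.

The total variation bound follows by taking the supremum over $|F|\le1$. Taking $F=1$ gives $Es=0$. Taking $F=\phi$ and $J=\{t\}$, and differentiating at $\theta=0$, gives (A.14). ∎
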